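\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\bm X}
\newcommand{\Y}{\bm Y}
\newcommand{\Z}{\bm Z}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}

\title{Sampling Rates for Lifted Rank Minimization\\ When Most Features Are Never Observed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variety-based matrix completion fills in an $n\times s$ matrix by minimizing the rank of its lift, the $N\times s$ matrix of monomials of degree at most $d$ in its columns. Counting observed monomials predicts that lifted rank $R$ requires a sampling rate of about $(R/s)^{1/d}+(R/N)^{1/d}$. We ask whether the monomials have to be observed at all, and find that the first exponent is spurious. Let entries be sampled independently, and let $t\approx n(R/N)^{1/d}$ be the largest dimension of an affine subspace of lifted rank at most $R$. For every real matrix, the rate $R/s+(t+1)/n$, up to logarithms, forces all completions of lifted rank at most $R$ to be correct on $99\%$ of the entries. When $t$ and $R/d$ are at least logarithmic, this rate is also necessary for every matrix, up to logarithms. For exact recovery, we assume that half of all sets of $b$ rows, and $K$ disjoint sets of columns, retain the lifted rank. The true matrix is then the unique minimizer at rate $b/n+1/K+b/\sqrt{nK}$, up to logarithms. For $k$ generic subspaces of dimension $r$, this gives exact completion from $k^{1/d}r$ entries per column, up to logarithms, with a number of generic columns linear in $n$. In some of these cases almost no monomial of degree $d$ is observed in any column. The results concern global minimizers, and we give no efficient algorithm.
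\end{abstract}

\section{Introduction}

A matrix whose columns lie on an algebraic variety may have full rank and still be highly redundant. Ongie, Willett, Nowak and Balzano \cite{ongie17} proposed to exploit this through the map $\phi_d:\R^n\to\R^N$, $N=\binom{n+d}{d}$, that lists the monomials of degree at most $d$. Applying it to each column of $\X\in\R^{n\times s}$ gives the lifted matrix $\phi_d(\X)$, whose rank $R$ we call the \emph{lifted rank}. Given the entries of $\X$ on a set $\Omega$, they solve
\begin{equation}\label{eq:rankmin}
\min_{\Y}\ \rank\phi_d(\Y)\quad\text{such that}\quad \mathcal P_\Omega(\Y)=\mathcal P_\Omega(\X).
\end{equation}

If a fraction $\rho$ of $\X$ is observed, then a fraction of about $\rho^d$ of $\phi_d(\X)$ is observed. Comparing this with the degrees of freedom of a rank $R$ matrix leads to the rule of thumb in \cite{ongie17}, which within a factor of two is
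\begin{equation}\label{eq:predicted}
\rho_0\approx (R/s)^{1/d}+(R/N)^{1/d}.
\end{equation}
The first term asks that each monomial be seen in about $R$ columns. With $m=\rho n$ entries per column, it calls for $R(n/m)^d$ columns. This is the apparent price of raising the degree. Some such price is unavoidable if $\phi_d(\X)$ is completed as an unstructured low-rank matrix, because a row that is never observed cannot be recovered. Problem \eqref{eq:rankmin}, however, searches only over lifted matrices. \emph{Does it need to observe the features whose rank it minimizes?}

We show that it does not. Throughout, entries are observed independently with probability $\rho$, and $t$ is the largest integer with $\binom{t+d}{d}\le R$. Our contributions are as follows.

\begin{itemize}
\item \emph{Recovery of most entries.} For every $\X$, the rate $R/s+(t+1)/n$, up to logarithms, makes every solution of \eqref{eq:rankmin} correct on $99\%$ of the entries (Theorem~\ref{thm:approx}). Since $t/n\approx(R/N)^{1/d}$, this is \eqref{eq:predicted} with the first exponent removed.

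\item \emph{A converse for every matrix.} Suppose $t$ and $R/d$ are at least logarithmic in $ns$. Below the same rate, up to logarithms, some completion of lifted rank at most $R$ is wrong at every missing entry (Proposition~\ref{prop:converse}).

\item \emph{Exact recovery.} Suppose half of all sets of $b$ rows, and $K$ disjoint sets of columns, retain the lifted rank. Then $\X$ is the unique solution of \eqref{eq:rankmin} at rate $b/n+1/K+b/\sqrt{nK}$, up to logarithms (Theorem~\ref{thm:exact}). The last term is dominated by the others unless $n/b^2<K<n$.

\item \emph{Unions of subspaces.} For generic points on $k$ generic affine subspaces of dimension $r$, the rate of $k^{1/d}r$ entries per column hypothesized in \cite{ongie17} holds up to logarithms, once there are $n\binom{r+d}{d}$ points per subspace (Corollary~\ref{cor:uos}).
\end{itemize}

\subsection{Related Work}

The closest rigorous result is due to Ongie, Pimentel-Alarc\'on, Balzano, Willett and Nowak \cite{ongie21}. They complete the lift as an unstructured matrix and show that $O(k^{1/d}r)$ entries per column identify the lifted span of a generic union of subspaces. Their per-column bound has no logarithms, but it assumes enough columns for every observation pattern to occur repeatedly. The authors of \cite{ongie17} remark that \eqref{eq:predicted} probably overcounts the degrees of freedom. Fan, Zhang and Udell \cite{fan20} count about $nR+ts$ parameters for matrices of lifted rank $R$, and use this as an estimated lower bound on the sample size. They do not prove sufficiency. Theorem~\ref{thm:approx} shows that their count is sufficient for recovering most entries, up to logarithms. Algorithms with guaranteed convergence to critical points appear in \cite{goyens21}.

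Fewer samples suffice when the completion is constrained to be a union of subspaces \cite{pimentel16}, whereas \eqref{eq:rankmin} must compete against every variety of the same lifted rank. For incoherent low-rank matrices, sharper and efficient guarantees are known \cite{candes09,hariri26,yan26}. Our interest is in $d\ge2$.

We borrow several ideas. Counting sign patterns of polynomials to analyze matrix completion is due to Srebro, Alon and Jaakkola \cite{srebro04}. Encoding a matrix by a greedily chosen sparse basis comes from Golovnev, Regev and Weinstein \cite{grw}, and sparse bases are combined with zero patterns in \cite{alon20}. Lemma~\ref{lem:compress} follows Littlestone's mistake-bound argument \cite{littlestone88}, used for compression as in \cite{floyd95}. Its dimension inequality is a form of Castelnuovo's hyperplane argument, and related bounds for subsets of the Boolean cube are in \cite{moran15}. Lemma~\ref{lem:net} is the double sampling argument of \cite{haussler87}. What we add is a substitute for Littlestone's dimension that is computed from matrix ranks, and an inequality (Lemma~\ref{lem:ambiguity}) that bounds the ambiguity of a lifted subspace by the number of columns it fails to fit.

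\section{Variety Models}

\subsection{Toy example}

Let $\X$ consist of $k$ points with independent lifts, each repeated $\sigma$ times, so that $R/s=1/\sigma$. Seeing a product of $d$ coordinates of one point requires $\rho^d\sigma\gtrsim1$, which is the first term of \eqref{eq:predicted}. Seeing each coordinate separately requires only $\rho\sigma\gtrsim1$, and the coordinates determine the products. The task is to show that \eqref{eq:rankmin} benefits from this, although it does not know which columns are equal and may use curves and surfaces in place of points.

\subsection{Formulation}

Fix $d\ge1$ and a real matrix $\X=[\x_1,\dots,\x_s]$ with $n,s\ge2$ and lifted rank $R$. A \emph{competitor} is a matrix $\Y$ that agrees with $\X$ on $\Omega$ and has lifted rank at most $R$. Every solution of \eqref{eq:rankmin} is a competitor. An \emph{error} is a position $(i,j)$ with $y_{ij}\ne x_{ij}$. We write $\X_{A,G}$ for the submatrix with rows $A$ and columns $G$, and a dot for all rows or all columns. Put $L=\log(dns)$. The constants $C$, $C_0$ and those in $O(\cdot)$ are absolute.

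With $\binom{u}{\le l}=\sum_{i\le l}\binom ui$, define
\[
t=\max\Big\{u\ge0:\binom{u+d}{d}\le R\Big\},\qquad
\tau=\max\Big\{u\ge0:\binom{u}{\le d}\le R\Big\}.
\]
The inequalities $u/n\le\big(\binom{u+d}{d}/N\big)^{1/d}\le(u+d)/n$ for $u\le n$ show that $t/n\le(R/N)^{1/d}\le(t+d+1)/n$. Also
\begin{equation}\label{eq:tau}
\tau\le\max\{2t,\ 1+\log_2R\}.
\end{equation}
Indeed, if $\tau>2d$ then $\binom\tau d\le R$ gives $\tau/2<\tau-d\le t$. Otherwise $2^{\tau-1}\le\binom{\tau}{\le d}\le R$.

\subsection{Rank properties}

Let $\R_l[\xi]$ be the polynomials of degree at most $l$ in $\xi_1,\dots,\xi_n$. We identify $\R^N$ with the dual of $\R_d[\xi]$, so that $\phi_d(\y)$ is evaluation at $\y$. For a subspace $S\subset\R^N$ and a list $F$ of pairs $(i,c)\in[n]\times\R$, let
\[
S[F]=\{\lambda\in S:\ \lambda\big((\xi_i-c)g\big)=0\ \text{ for all }(i,c)\in F,\ g\in\R_{d-1}[\xi]\}.
\]
This is a linear version of fixing the coordinates in $F$. Write $\y|A$ for the list of pairs $(i,y_i)$ with $i\in A$. Expanding $g$ about $\y$ shows that every $\lambda\in S[\y|A]$ satisfies
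\begin{equation}\label{eq:mult}
\lambda(fg)=g(\y)\lambda(f)\quad\text{if $g$ involves only variables in $A$ and }\deg f+\deg g\le d.
\end{equation}

Let $h_l(S)$ be the dimension of the restriction of $S$ to $\R_l[\xi]$. Set $\psi(S)=-1$ if $h_0(S)=0$, and otherwise
\[
\psi(S)=\max\Big\{u\ge0:\ h_l(S)\ge\binom{u}{\le l}\ \text{ for all }0\le l\le d\Big\}.
\]
The function $\psi$ is monotone under inclusion. It satisfies $\psi(S)\le h_1(S)-1$, and $\psi(S)\le\tau$ when $\dim S\le R$. If $\phi_d(\y)\in S$, then $\phi_d(\y)\in S[\y|A]$, so $\psi(S[\y|A])\ge0$. The next lemma says that this number bounds how many further coordinates are needed to specify $\y$.

\begin{lemma}\label{lem:compress}
Let $\phi_d(\y)\in S$ and $A\subset[n]$. There is a set $B$ with $|B|\le\psi(S[\y|A])$ such that $W=S[\y|(A\cup B)]$ satisfies, for all $i\in[n]$ and $c\in\R$,
\[
\psi(W[(i,c)])=\psi(W)\iff c=y_i.
\]
\end{lemma}

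\begin{proof}
Start with $B=\emptyset$. While fixing some coordinate $i$ to $y_i$ lowers $\psi$, add $i$ to $B$. Since $\psi$ stays nonnegative, this stops after at most $\psi(S[\y|A])$ steps. Then $c=y_i$ gives equality for every $i$.

Suppose some $c\ne y_i$ also gives equality, and let $u=\psi(W)\ge0$. For $1\le l\le d$, consider the map that sends a functional $\lambda$ on $\R_l[\xi]$ to the functional $g\mapsto\lambda((\xi_i-c)g)$ on $\R_{l-1}[\xi]$. It vanishes on $W[(i,c)]$. On $W[(i,y_i)]$ it is $y_i-c$ times the restriction map. By rank--nullity,
\[
h_l(W)\ge h_l(W[(i,c)])+h_{l-1}(W[(i,y_i)])\ge\binom{u}{\le l}+\binom{u}{\le l-1}=\binom{u+1}{\le l}.
\]
Thus $\psi(W)\ge u+1$, a contradiction.
\end{proof}

We also need to count subspaces. Fix reference sets $J_1,\dots,J_K\subset[s]$, with $1\le K\le s$. Say that $S$ has \emph{complexity at most $q$} if it is the column span of $\phi_d(\Z_{\cdot,J})$ for some $\Z\in\R^{n\times s}$ and $J\subset[s]$ such that, for some $a$,
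\[
|J\triangle J_a|+\#\{(i,j):z_{ij}\ne x_{ij}\}\le q.
\]
The \emph{shape} of this description consists of $a$, $J$ and the set of altered positions. There are at most $s(ns+s+1)^q$ shapes, and each leaves at most $q$ real parameters.

\begin{lemma}\label{lem:count}
Fix $J$ and at most $2ns$ lists $F_1,F_2,\dots$. Suppose that each entry of $\Z$, and each value $c$ in the lists, is either a constant or one of $Q\ge1$ real variables. Let $S$ be the column span of $\phi_d(\Z_{\cdot,J})$. As the variables range over $\R^Q$, the sequence $\psi(S[F_1]),\psi(S[F_2]),\dots$ takes at most $e^{O(QL)}$ values.
\end{lemma}

\begin{proof}
A vector $\phi_d(\Z_{\cdot,J})\bm a$ lies in $S[F]$ exactly when $\bm M\bm a=0$. Here $\bm M$ has entries $(z_{ij}-c)g(\bm z_j)$, with a row for each $(i,c)\in F$ and each monomial $g$ of degree less than $d$. Hence
\[
h_l(S[F])=\rank\begin{bmatrix}\bm M\\ \phi_l(\Z_{\cdot,J})\end{bmatrix}-\rank\bm M .
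\]
These matrices have at most $s$ columns, and their entries have degree at most $d$ in the variables. The rank of each is determined by which of $s$ polynomials vanish, namely the sums of squares of its minors of each order. The sequence is therefore determined by the zero pattern of $P\le2ns\cdot(d+2)s$ polynomials of degree at most $\Delta=2ds$. By the theorem of R\'onyai, Babai and Ganapathy \cite{rbg}, $P$ polynomials of degree at most $\Delta$ in $Q$ variables have at most $\binom{P\Delta+Q}{Q}\le(P\Delta+1)^Q$ zero patterns.
\end{proof}

\subsection{Sampling rate}

From now on, $\Lambda$ denotes a number with $\Lambda\ge C_0L$, where $C_0$ is sufficiently large. We abbreviate
\[
\psi_j^S(A)=\psi(S[\x_j|A]).
\]

\begin{lemma}\label{lem:errors}
Fix $A_1,\dots,A_s\subset[n]$, and let $\Gamma$ contain each position independently with probability $p>0$. With probability at least $1-e^{-\Lambda/8}$, the following holds for all $\Y,S,G,q,Q$. Suppose $\Y$ agrees with $\X$ on $\Gamma$ and at all $(i,j)$ with $i\in A_j$. Suppose $S$ has complexity at most $q$ and contains $\phi_d(\y_j)$ for all $j\in G\subset[s]$. If $Q\ge1$ is an integer with
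\[
Q\ge q+(s-|G|)+\sum_{j\in G}\psi_j^S(A_j),
\]
then $\Y$ has at most $\Lambda Q/p$ errors in the columns of $G$.
\end{lemma}

\begin{proof}
Fix $Q$. For $j\in G$, apply Lemma~\ref{lem:compress} to $\y_j$ and $A_j$ to obtain $B_j$. Let $F_j$ be the list $\x_j|A_j$ followed by $\y_j|B_j$. A position $(i,j)$ with $j\in G$ is an error exactly when appending $(i,x_{ij})$ to $F_j$ changes $\psi(S[F_j])$.

There are $e^{O(QL)}$ choices for the shape of $S$, the complement of $G$, and the sets $B_j$, since $\sum_j|B_j|\le Q$. Once these are fixed, at most $Q$ real parameters remain. By Lemma~\ref{lem:count}, the set of errors in $G$ belongs to a family of $e^{O(QL)}$ sets that does not depend on $\Gamma$. A member with more than $\Lambda Q/p$ elements avoids $\Gamma$ with probability at most $e^{-\Lambda Q}$. Take a union bound over the family and over $Q\ge1$.
\end{proof}

\begin{theorem}\label{thm:approx}
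For every $\X$ and every $0<\rho\le1$, with probability at least $1-1/(ns)$, every competitor has at most $CL(nR+\tau s)/\rho$ errors. In particular, at most a fraction $\varepsilon$ of its entries are wrong if
\[
\rho\ \ge\ \frac{CL}{\varepsilon}\Big(\frac Rs+\frac\tau n\Big).
\]
\end{theorem}

\begin{proof}
Use the single reference set $\emptyset$. The column span $S$ of $\phi_d(\Y)$ is spanned by at most $R$ lifted columns, so its complexity is at most $(n+1)R$. Moreover $\psi(S)\le\tau$. Apply Lemma~\ref{lem:errors} with $\Gamma=\Omega$, $A_j=\emptyset$, $G=[s]$ and $\Lambda=C_0L$.
\end{proof}

Both terms are needed for every matrix. Too few entries per column can be fitted by an affine subspace, and too few entries per row can be fitted by a curve.

\begin{prop}\label{prop:converse}
Suppose that every column has at most $t$ observed entries, or that every row has at most $(R-1)/d$. Then some competitor is wrong at every unobserved entry. If $\min\{t,(R-1)/d\}\ge2\log_2(ns)$, this happens with probability at least $1-1/(ns)$ whenever
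\[
\rho\le\frac16\max\Big\{\frac tn,\ \frac{R-1}{ds}\Big\}.
\]
\end{prop}

\begin{proof}
In the first case, note that $t\le n$. Take $\bm U\in\R^{n\times t}$ with all $t\times t$ submatrices invertible, and take $\bm v\in\R^n$. Enlarge the observed set of column $j$ to a set $B_j$ of $t$ rows. Let $\y_j$ be the point of $\bm v+\operatorname{range}\bm U$ that equals $x_{ij}$ on the observed rows and $x_{ij}+1$ on the rest of $B_j$. For $i\notin B_j$, the difference $y_{ij}-v_i$ does not depend on $v_i$. Hence $y_{ij}\ne x_{ij}$ for generic $\bm v$. The rows of $\phi_d(\Y)$ are values of polynomials of degree at most $d$ in $t$ variables, so its rank is at most $\binom{t+d}{d}\le R$.

In the second case, let $p=\lfloor(R-1)/d\rfloor$. Choose a polynomial $f_i$ of degree at most $p$ with $f_i(j)=x_{ij}$ at the observed positions of row $i$. Adding a generic multiple of $\prod_{j:(i,j)\in\Omega}(z-j)$ makes it wrong at all other positions. Put $y_{ij}=f_i(j)$. The rows of $\phi_d(\Y)$ are values of univariate polynomials of degree at most $dp$, so its rank is at most $dp+1\le R$.

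Finally, a binomial variable is at least $a$ with probability at most $2^{-a}$ when $a$ is at least six times its mean. A union bound over columns or rows gives the last claim.
\end{proof}

Under the size condition of Proposition~\ref{prop:converse}, \eqref{eq:tau} gives $\tau\le2t$. Also $d\le\log_2s$, because $2^{\min(t,d)}\le R\le s$. The threshold for all competitors to be $99\%$ correct is then $R/s+t/n$ within logarithmic factors, whatever the matrix.

\section{Exact Completion}

Exact recovery needs an assumption, since a row or column unrelated to the others cannot be recovered. Call $A\subset[n]$ \emph{good} if $\X_{A,\cdot}$ has lifted rank $R$. Let $S_{\X}$ be the column span of $\phi_d(\X)$, and let $\pi_A$ restrict functionals to polynomials in the variables of $A$. Then $A$ is good exactly when $\pi_A$ is injective on $S_{\X}$.

\begin{theorem}\label{thm:exact}
Let $b,K\ge1$. Suppose that at least half of the $b$-element subsets of $[n]$ are good, and that there are $K$ disjoint sets of columns, each of lifted rank $R$.
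\begin{enumerate}
\item[(a)] If
\[
\rho\ \ge\ CL^2\Big(\frac bn+\frac1K+\frac b{\sqrt{nK}}\Big),
\]
then with probability at least $1-1/(ns)$ the only competitor is $\X$. In particular, $\X$ is the unique solution of \eqref{eq:rankmin}.
\item[(b)] If $\rho\ge CL^2(b/n+1/K)$, then with the same probability there is no competitor $\Y\ne\X$ in which every set of $b$ rows has the same lifted rank as $\Y$.
\end{enumerate}
\end{theorem}

The proof runs in a loop. A competitor with few errors has a lifted span of low complexity. Such a span fits most true columns on a fresh set of $b$ rows. This uses up nearly all of its $R$ dimensions and leaves little ambiguity in the other rows. Little ambiguity, in turn, forces still fewer errors.

\subsection{Ambiguity and fit}

We say that $S$ \emph{fits} column $j$ on $A$ if $\psi^S_j(A)\ge0$.

\begin{lemma}\label{lem:ambiguity}
Suppose the columns of $\phi_d(\X)$ are partitioned into $K$ bases of $S_{\X}$. Let $A$ be good with $|A|=b$, and let $\dim S\le R$. If $\mu$ is the number of columns that $S$ does not fit on $A$, then
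\[
R-\dim S\le\mu/K\qquad\text{and}\qquad\sum_j\max\{\psi_j^S(A),0\}\le(b+1)\mu.
\]
\end{lemma}

\begin{proof}
If $S$ fits column $j$, then \eqref{eq:mult} with $f=1$ shows that $\pi_A\phi_d(\x_j)\in\pi_AS$. One of the $K$ bases contains at most $\mu/K$ unfitted columns, and it remains independent under $\pi_A$. Hence $\dim\pi_AS\ge R-\mu/K$. This proves the first claim. It also shows that $\mathcal N=S\cap\ker\pi_A$ has dimension at most $\mu/K$.

For each fitted column $j$, define
\[
V_j=\{(\lambda(\xi_i))_{i\notin A}:\ \lambda\in S[\x_j|A],\ \lambda(1)=0\}.
\]
By \eqref{eq:mult}, these functionals $\lambda$ lie in $\mathcal N$. Therefore $\dim V_j=h_1(S[\x_j|A])-1\ge\psi_j^S(A)$. Consider the linear map $\lambda\mapsto(\lambda(\xi_ig))_{i,g}$, where $i\notin A$ and $g$ runs over monomials of degree less than $d$ in the variables of $A$. Again by \eqref{eq:mult}, the image of $\mathcal N$ contains $V_j\otimes\phi_{d-1}(\X_{A,j})$.

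Let $G_i$ be the set of fitted columns $j$ for which some vector of $V_j$ has its first nonzero coordinate at $i$. Then $\sum_i|G_i|=\sum_j\dim V_j$. For each $i$, select columns in $G_i$ whose vectors $\phi_{d-1}(\X_{A,j})$ form a basis of their span, and tensor each with such a vector of $V_j$. The resulting tensors are block triangular in $i$, and hence independent. Thus
\[
\dim\mathcal N\ge\sum_i\rank\phi_{d-1}(\X_{A,G_i}).
\]
Every monomial of degree at most $d$ in the variables of $A$ is a monomial of degree less than $d$, multiplied by $1$ or by one of $b$ variables. So for any column set $G$,
\[
(b+1)\rank\phi_{d-1}(\X_{A,G})\ge\rank\phi_d(\X_{A,G})\ge|G|/K,
\]
where the last step holds because one basis contains at least $|G|/K$ elements of $G$. Combining these bounds gives $\sum_j\dim V_j\le(b+1)K\dim\mathcal N\le(b+1)\mu$.
\end{proof}

The next lemma passes from the observed rows of each column to a fresh set of rows.

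\begin{lemma}\label{lem:net}
Let $\nu$ be a distribution on subsets of $[n]$, and let $1\le T\le n$. Draw $A_{j,l}\sim\nu$ independently for $j\in[s]$ and $l\in[T]$. With probability at least $1-e^{-\Lambda/8}$, the following holds for all $S$ of complexity at most $q$, all $G\subset[s]$, all integers $0\le u\le s$, and all integers $Q\ge1$ with $Q\ge q+\min\{|G|,s-|G|\}$. If $\psi_j^S(A_{j,l})\ge u$ for all $j\in G$ and $l\in[T]$, then
\[
\sum_{j\in G}\Pr_{A\sim\nu}\big[\psi_j^S(A)<u\big]\le\Lambda Q/T.
\]
\end{lemma}

\begin{proof}
Fix $Q$ and draw an independent second sample $A'_{j,l}$. For a triple $(S,G,u)$, call a set drawn for column $j\in G$ a \emph{miss} if $\psi_j^S$ is less than $u$ on it. If the claim fails, choose a violating triple as a function of the first sample. Its number of misses in the second sample is a sum of independent indicators with mean greater than $\Lambda Q\ge8$. By Chebyshev's inequality, this number is at least $\Lambda Q/2$ with probability at least $1/2$.

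So the failure probability is at most twice the probability that some triple has no miss in the first sample and at least $\Lambda Q/2$ misses in the second. Condition on both samples, and swap each pair $A_{j,l},A'_{j,l}$ independently with probability $1/2$. There are $e^{O(QL)}$ choices of $G$, $u$ and the shape of $S$. By Lemma~\ref{lem:count}, there are therefore $e^{O(QL)}$ patterns of misses among the $2sT$ sets. A pattern with at least $\Lambda Q/2$ misses has all of them in the second sample with probability at most $2^{-\Lambda Q/2}$. Sum over patterns and over $Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{Preparation.}
Put
\[
\Lambda=C_0L,\qquad T=\Big\lfloor\frac{\rho n}{16b}\Big\rfloor,\qquad\theta_0=\Big\lfloor\frac{TK}{4\Lambda}\Big\rfloor.
\]
For large $C$, either hypothesis gives
\begin{equation}\label{eq:params}
T\ge4\Lambda,\qquad\theta_0\ge K,\qquad\frac1{\theta_0}\le\frac{256\Lambda b}{\rho nK}.
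\end{equation}

We may assume that $\Omega$ contains two independent samples $\Omega'$ and $\Gamma$, each of rate $\rho/2$. Let $\nu$ be uniform on the good $b$-sets. We couple $\Omega'$ with sets $A_{j,l}\sim\nu$ as follows. For each column, draw independent uniform $b$-sets, and let $A_{j,1},\dots,A_{j,T}$ be the first $T$ good ones. By Hoeffding's inequality, these are among the first $4T$ draws except with probability $e^{-T/2}$. The union of the first $4T$ draws has at most $\rho n/4$ elements. List this union in random order, followed by its complement in random order. The result is a uniform permutation of $[n]$. Let column $j$ of $\Omega'$ consist of its first $\operatorname{Bin}(n,\rho/2)$ elements, with the binomial drawn independently. This set contains the union except with probability $e^{-\rho n/16}$.

Hence, except with probability $2se^{-T/2}$, the set $A_j=\bigcup_lA_{j,l}$ is observed in column $j$ for every $j$. Since $A_{j,1}$ is good, every competitor then satisfies
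\begin{equation}\label{eq:inspan}
\phi_d(\y_j)\in S_{\X}\ \Longrightarrow\ \y_j=\x_j.
\end{equation}

Choose disjoint column sets $J_1,\dots,J_K$ whose lifts are bases of $S_{\X}$. If a competitor is correct on these columns, its lifted span is $S_{\X}$, and it equals $\X$ by \eqref{eq:inspan}. We may therefore discard all other columns, keeping the same $\Lambda$. Use $J_1,\dots,J_K$ as reference sets. Assume the conclusions of Lemma~\ref{lem:net} and of Lemma~\ref{lem:errors} with $p=\rho/2$; the latter applies because $\Gamma$ is independent of the $A_j$. The total failure probability is at most $1/(ns)$. The rest of the argument is deterministic.

Suppose $\Y\ne\X$ is a competitor, with $e_j$ errors in column $j$. For integers $\theta\ge0$, put
\[
G_\theta=\{j:e_j\le\theta\},\qquad c_\theta=s-|G_\theta|,\qquad S_\theta=\spn\{\phi_d(\y_j):j\in G_\theta\}.
\]
Let $q_\theta$ be the least complexity of $S_\theta$. Let $\mu_\theta$ be the expected number of columns that $S_\theta$ does not fit on $A\sim\nu$. It is nonincreasing in $\theta$. By Lemma~\ref{lem:ambiguity}, the deficiency $\delta_\theta=R-\dim S_\theta$ satisfies $0\le\delta_\theta\le\mu_\theta/K$. Also $q_\theta+c_\theta\ge1$. Otherwise $S_\theta=S_{\X}$ would contain every $\phi_d(\y_j)$, and \eqref{eq:inspan} would give $\Y=\X$.

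\paragraph{Step 1: the span has low complexity and fits most columns.}
Some $J_a$ contains at most $c_0/K$ columns with errors. Delete them, and add at most $c_0/K$ error-free columns to obtain a basis of $S_0$. Then, for $v=1,\dots,\theta$, extend this to a basis of $S_v$ by adding $\delta_{v-1}-\delta_v$ columns with exactly $v$ errors. Each of these adds at most $v+1\le2v$ to the complexity. Summation by parts gives
\begin{equation}\label{eq:q}
q_\theta\le\frac{2c_0}K+2\sum_{v=1}^\theta v(\delta_{v-1}-\delta_v)\le\frac{2c_0}K+2\sum_{v<\theta}\delta_v\le\frac2K\Big(c_0+\sum_{v<\theta}\mu_v\Big).
\end{equation}

For $j\in G_\theta$, the vector $\phi_d(\y_j)$ shows that $S_\theta$ fits column $j$ on every $A_{j,l}$. Lemma~\ref{lem:net} with $G=G_\theta$ and $u=0$ gives
\begin{equation}\label{eq:mu}
\mu_\theta\le c_\theta+\Lambda(q_\theta+c_\theta)/T\le2c_\theta+\Lambda q_\theta/T.
\end{equation}

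Define
\[
w=\sum_j\min\{1,e_j/\theta_0\}>0,\qquad U=\sum_{v<\theta_0}\mu_v.
\]
Then $\sum_{v<\theta_0}c_v=\theta_0w$, and in particular $c_0\le\theta_0w$. Sum \eqref{eq:mu} over $v<\theta_0$ and use \eqref{eq:q}:
\[
U\le2\theta_0w+\frac{2\Lambda\theta_0}{TK}(\theta_0w+U)\le2\theta_0w+\frac12(\theta_0w+U).
\]
Thus $U\le5\theta_0w$. By monotonicity of $\mu_\theta$ and by \eqref{eq:q}, every $\theta\ge\theta_0$ satisfies
\begin{equation}\label{eq:step1}
c_\theta\le w,\qquad\mu_\theta\le5w,\qquad q_\theta\le12\theta w/K.
\end{equation}

\paragraph{Step 2: choosing a scale.}
Group the columns by whether $e_j$ lies in $[0,\theta_0]$, $(\theta_0,2\theta_0]$, $(2\theta_0,4\theta_0]$, and so on. At most $\log_2n+2\le\Lambda/2$ groups are nonempty, so one contributes at least $2w/\Lambda$ to $w$. Fix $\theta$ to be its right endpoint. Each column in this group has $e_j\ge\frac\theta2\min\{1,e_j/\theta_0\}$. Hence
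\begin{equation}\label{eq:many}
\sum_{j\in G_\theta}e_j\ge\theta w/\Lambda.
\end{equation}

\paragraph{Step 3: little ambiguity remains.}
Write $S=S_\theta$. For $j\in G_\theta$, put $\kappa_j=\psi_j^S(A_j)$. Then $0\le\kappa_j\le\tau$, and $\kappa_j\le\psi_j^S(A_{j,l})$ for every $l$. For $1\le u\le\tau$, let $D_u=\{j\in G_\theta:\kappa_j\ge u\}$. If $D_u$ is nonempty, Lemma~\ref{lem:net} with $Q=q_\theta+|D_u|$ gives
\[
\sum_{j\in D_u}\Pr[\psi_j^S(A)<u]\le\frac{\Lambda q_\theta}T+\frac{|D_u|}2.
\]
So in all cases
\[
|D_u|\le2\sum_j\Pr[\psi_j^S(A)\ge u]+\frac{2\Lambda q_\theta}T.
\]
Sum over $u$, and apply Lemma~\ref{lem:ambiguity}, then \eqref{eq:step1} and $\Lambda/(TK)\le1/(4\theta_0)$:
\begin{equation}\label{eq:kappa}
\sum_{j\in G_\theta}\kappa_j\le2(b+1)\mu_\theta+\frac{2\tau\Lambda q_\theta}T\le(20b+6\tau)\frac{\theta w}{\theta_0}.
\end{equation}

\paragraph{Step 4: the contradiction.}
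Lemma~\ref{lem:errors} and \eqref{eq:many} give
\begin{equation}\label{eq:final}
\frac{\theta w}\Lambda\le\frac{2\Lambda}\rho\Big(q_\theta+c_\theta+\sum_{j\in G_\theta}\kappa_j\Big).
\end{equation}
A good $b$-set exists, so $t\le b$, and \eqref{eq:tau} gives $\tau\le b\Lambda$. Substitute \eqref{eq:step1} and \eqref{eq:kappa} into \eqref{eq:final}, cancel $\theta w$, and use \eqref{eq:params}:
\[
\rho\le2\Lambda^2\Big(\frac{12}K+\frac{21b+6\tau}{\theta_0}\Big)\le\frac{24\Lambda^2}K+O\Big(\frac{\Lambda^4b^2}{\rho nK}\Big).
\]
For large $C$ this contradicts the hypothesis of (a).

In (b), the map $\pi_A$ is injective on $S$ for $A=A_{j,1}$. By \eqref{eq:mult}, it sends $S[\x_j|A]$ into a line. Thus $\dim S[\x_j|A]\le1$, and $\kappa_j=0$ for every $j\in G_\theta$. Now \eqref{eq:final} gives $\rho\le2\Lambda^2(12/K+1/\theta_0)\le26\Lambda^2/K$, again a contradiction. \qed

\section{Case Study: Union of Affine Subspaces}

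Let $k\ge2$, $r\ge1$ and $D=\binom{r+d}{d}$. Take $k$ generic affine subspaces of dimension $r$ in $\R^n$, and let $\X$ contain $\sigma\ge D$ generic points from each, so that $s=k\sigma$. Put
\[
b_0=k^{1/d}(r+1)(2+\log k).
\]

\begin{cor}\label{cor:uos}
Assume $b_0\le n$, and let $m=\rho n$. Then $R=kD$. If
\[
m\ \ge\ CL^2\Big(b_0+\frac{nD}\sigma+b_0\sqrt{\frac{nD}\sigma}\Big),
\]
then $\X$ is the unique solution of \eqref{eq:rankmin} with probability at least $1-1/(ns)$. Conversely, suppose $\min\{t,(R-1)/d\}\ge2\log_2(ns)$ and
\[
m\le\frac1{18}\max\Big\{k^{1/d}(r+1),\ \frac{nD}{d\sigma}\Big\}.
\]
Then, with probability at least $1-1/(ns)$, some competitor is wrong at every unobserved entry.
\end{cor}

\begin{proof}
Each subspace has lifted rank at most $D$, so $R\le kD$. Let $c=\lceil d(k^{1/d}-1)\rceil$ and $b=r+c+rc$. The inequality $e^x-1\le xe^x$ gives $b\le b_0$. Since $\binom{c+d}{d}\ge(1+c/d)^d\ge k$, there are points $\bm v_1,\dots,\bm v_k\in\R^c$ with independent lifts. Consider the $k$ affine subspaces
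\[
\{(\bm z,\ \bm v_a,\ \bm z\otimes\bm v_a):\bm z\in\R^r\}\subset\R^b .
\]
Polynomials of degree at most $d$ in these coordinates include all products $f(\bm z)g(\bm v)$ with $\deg f,\deg g\le d$. Choose $D$ values of $\bm z$ with independent lifts. The resulting $kD$ points then have independent lifts.

Independence is a Zariski open condition. So for generic $\X$, any $b$ rows together with any $D$ points from each subspace have lifted rank $kD$. Apply Theorem~\ref{thm:exact}(a) with $K=\lfloor\sigma/D\rfloor$.

For the converse, note that $\binom{u+d}{d}/D\le((u+1)/(r+1))^d$ for $u\ge r$. Hence
\[
t\ge\lfloor k^{1/d}(r+1)\rfloor-1\ge k^{1/d}(r+1)/3.
\]
Also $(R-1)/(ds)\ge D/(2d\sigma)$. Apply Proposition~\ref{prop:converse}.
\end{proof}

With $\sigma=nD$ points per subspace, $O(L^2b_0)$ entries per column suffice. This is the per-column rate hypothesized in \cite{ongie17}, up to logarithms, and the number of columns is linear in $n$ for every $d$. When $m\ge CL^2b_0^2$, it suffices to have $O(L^2Dn/m)$ points per subspace, where \eqref{eq:predicted} asks for $D(n/m)^d$. The converse shows that the factor $n/m$ cannot be dropped: for fixed $d$, and under its size condition, $O(r^d)$ points per subspace work only at a constant sampling rate.

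For a concrete case, fix $r$ and take $d=4$, $k=n$ and $\sigma=nD$. The matrix has full rank $n$, and \eqref{eq:predicted} asks for a sampling rate of order $n^{-1/4}$. Corollary~\ref{cor:uos} gives exact recovery at a rate $\rho=O(n^{-3/4}\log^3n)$. At this rate, a given product of four distinct coordinates is observed in some column with probability at most $s\rho^4=O(n^{-1}\log^{12}n)$. Almost all rows of the lifted matrix are therefore entirely missing, and \eqref{eq:rankmin} still recovers every entry.

\section{Discussion}

We have not determined the exact recovery threshold in every regime. The term $b/\sqrt{nK}$ in Theorem~\ref{thm:exact}(a) is dominated by the other two when $K\ge n$ or $K\le n/b^2$. In those ranges, and under its size condition, Corollary~\ref{cor:uos} is sharp up to logarithms. In between, the term can cost a factor of order $\sqrt b$. Theorem~\ref{thm:exact}(b) shows that it is unnecessary against competitors whose lifted rank is retained by every set of $b$ rows. We do not know whether it is needed against all competitors.

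Our guarantees concern the global solutions of \eqref{eq:rankmin}. They do not show that the reweighted least squares method of \cite{ongie17}, or any other efficient algorithm, succeeds at these rates.

\section{Conclusion}

Lifted rank minimization needs about $t$ observations per column and about $R$ observations per row of the original matrix. Up to logarithms, these suffice to recover most entries of any matrix, and both are necessary when $t$ and $R/d$ are at least logarithmic. For generic unions of subspaces, recovery is exact at the same rate outside an intermediate range of column counts. The monomials themselves need not be observed, so the factor $(n/m)^d$ in the predicted number of columns comes from treating the lift as an unstructured matrix.

\end{document}
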